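\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rl}{\underline{r}}
\newcommand{\Ot}{\widetilde{O}}

\title{The Fine-Grained Complexity of Pure Equilibria in Tullock Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of computing an $\eps$-approximate pure Nash equilibrium ($\eps$-PNE) of a Tullock contest with $n$ heterogeneous contestants, or else reporting correctly that no exact PNE exists. He et al.\ gave an $O(n^4\eps^{-2}\log^2 n)$ approximation scheme for contests whose parameters are bounded and whose medium elasticities ($r_i\in(1,2]$) stay a fixed distance above~$1$. We assume only that all elasticities are at least some positive constant. Below, $\Ot$ hides polynomials in $\log(n/\eps)$ and in the bit length of a single parameter.
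\begin{itemize}[leftmargin=10pt]
\item \textbf{Hard Regime:} We give a deterministic algorithm with running time $\Ot(n/\sqrt{\eps})$, however close to $1$ the elasticities are. The exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis, which rules out time $2^{o(n)}\eps^{-1/2+\kappa}$ for every $\kappa>0$, even when all elasticities are medium and all efficiencies lie in $[1,6]$.
\item \textbf{Efficient Regime:} The same method runs in time $\Ot(n^3\min\{2^m,1/\gamma\})$, where $m$ counts the medium elasticities and $\gamma$ measures how far the entry and exit thresholds of different contestants are from each other. High precision, previously available for $m=O(\log n)$, is thus available for every $m$ when $\gamma\ge 1/\mathrm{poly}(n)$.
\end{itemize}
\end{abstract}

\section{Introduction}

In the contest of \citet{tullock}, each contestant turns costly effort into production and wins a prize with probability proportional to that production. The model is standard for rent seeking, patent races and proof-of-work mining. In the last application the contestants are numerous and use different technologies, so an equilibrium algorithm is useful only if it scales well with the population.

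The computational difficulty comes from increasing returns. A contestant whose elasticity of effort $r_i$ exceeds $1$ either stays out or takes a share of at least $1-1/r_i$, and the shares of those who enter must add up to one. \citet{he} connected this to Subset Sum. They showed that deciding whether a pure Nash equilibrium (PNE) exists is NP-hard. They gave a high-precision algorithm for contests in which only $m=O(\log n)$ elasticities are \emph{medium}, that is, in $(1,2]$. For general $m$ they gave a fully polynomial-time approximation scheme (FPTAS) with running time $O(n^4\eps^{-2}\log^2 n)$, and asked whether it can be made faster.

A second issue concerns the scope of that scheme. Its guarantee requires $r_i\ge 1+\delta_0$ for all medium elasticities, with $\delta_0>0$ a constant. Then at most $1+1/\delta_0$ contestants with increasing returns can be active, so there are only polynomially many active sets to try. The NP-hard instances therefore have elasticities approaching $1$, and on these the scheme is only pseudo-polynomial.

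We resolve both issues. Assuming only a constant positive lower bound on the elasticities, we give a deterministic FPTAS with running time $\Ot(n/\sqrt\eps)$. Linear time in $n$ is needed to write down the answer, and we prove that the exponent of $1/\eps$ is optimal under the Strong Exponential Time Hypothesis (SETH). We also extend the efficient regime to contests with arbitrary $m$ whose participation thresholds are inverse-polynomially separated.

The algorithm rests on three observations. First, if participation decisions are respected, misjudging the aggregate production by a relative error $\delta$ costs a contestant only $O(\delta^2)$, uniformly as $r_i\to1$. A grid of width about $\sqrt\eps$ therefore suffices. Second, over a range of aggregates each active contestant has an \emph{interval} of acceptable shares. The attainable totals form a union of few intervals, which can be computed without trimming. Third, these intervals get longer as more contestants are forced to enter, and as the aggregate moves away from an entry threshold. The costs of all grid points then form a double harmonic sum.

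\paragraph{Related Literature.}
Existence and uniqueness of a PNE under concave production is due to \citet{so}. \citet{ch} developed the share functions and participation thresholds that we use, and Fact~\ref{fact:pne} is their characterization in the form given by \citet{he}. The latter paper is the closest work and, to our knowledge, has the best previous bounds. We take from it the plan of combining a search over aggregates with a subset-sum computation. Our lower bound also uses its idea of aligning many exit thresholds with the entry threshold of one additional contestant.

Other algorithmic work treats different settings. \citet{gg} and \citet{egg} analyze best-response dynamics without increasing returns. \citet{bgs} study mixed equilibria when efforts come from finite menus.

Our subroutine solves instances of Interval Subset Sum, a problem introduced by \citet{ksz}, who gave an FPTAS for it. \citet{dld} reduced the space of that scheme and showed that the problem is easy when the intervals are sufficiently long. We exploit the same phenomenon with the classical list-merging dynamic program. The source of hardness in our lower bound is the theorem of \citet{abhs} on Subset Sum.

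\section{The Model and Overview of Results}

There are $n\ge2$ contestants and a prize normalized to $1$. Contestant $i$ has efficiency $a_i>0$ and elasticity $r_i>0$. She chooses an effort $x_i\ge0$, produces $y_i=a_ix_i^{r_i}$, and receives
\[
u_i(\boldsymbol x)=\sigma_i-x_i,\qquad\text{where } \sigma_i=y_i/A \text{ and } A=\textstyle\sum_j y_j .
\]
If $A=0$, every share $\sigma_i$ is $1/n$. Let $\I^1=\{i:r_i\le1\}$, $\I^2=\{i:r_i>1\}$ and $m=|\{i:r_i\in(1,2]\}|$.

\begin{definition}
The \emph{regret} of $i$ at $\boldsymbol x$ is $\sup_{x\ge0}u_i(x,\boldsymbol x_{-i})-u_i(\boldsymbol x)$. A profile is an \emph{$\eps$-PNE} if every regret is at most $\eps$, and a \emph{PNE} if every regret is zero. An algorithm \emph{solves a contest to accuracy $\eps$} if it outputs an $\eps$-PNE or correctly reports that there is no PNE.
\end{definition}

In particular, such an algorithm outputs an $\eps$-PNE whenever a PNE exists.

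\paragraph{Input and Cost Model.}
Each $a_i$ and $r_i$ is a quotient of positive integers below $2^B$, and $\eps\le1/2$ is, without loss of generality, a power of $1/2$. Our one \textbf{standing assumption} is that $r_i\ge\rl$ for all $i$, where $\rl\in(0,1]$ is a fixed rational constant. This is part of the boundedness assumption of \citet{he}. The notation $\Ot$ hides polynomials in $B$ and $\log(n/\eps)$.

We first describe the algorithms in terms of \emph{real operations}: exact arithmetic, comparisons, and evaluations of $\exp$, $\ln$ and the share functions of Section~\ref{sec:warm}. Appendix~\ref{app:bits} then implements them with \emph{bit operations} and rational output.

\begin{tcolorbox}[title=Summary of Main Results]
Under the standing assumption $r_i\ge\rl$:
\begin{itemize}[leftmargin=10pt]
\item \textbf{Efficient Regime (Theorem~\ref{thm:sep}):} A contest whose thresholds have separation $\gamma$ can be solved to accuracy $\eps$ in $\Ot(n^3\min\{2^m,1/\gamma\})$ bit operations.
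\item \textbf{Hard Regime (Theorem~\ref{thm:lower}):} Under SETH, no algorithm solves all contests to accuracy $\eps$ in time $2^{o(n)}\,\mathrm{poly}(B)\,\eps^{-1/2+\kappa}$ with $\kappa>0$.
\item \textbf{A Matching FPTAS (Theorem~\ref{thm:main}):} Every contest can be solved to accuracy $\eps$ in $\Ot(n/\sqrt\eps)$ bit operations.
\end{itemize}
\end{tcolorbox}

\section{Warm-up: Properties of Exact and Approximate Equilibria}\label{sec:warm}

The statements of this section are proved in Appendix~\ref{app:struct}.

\subsection{Share Functions and Participation}

We work with the log-aggregate $t=\ln A$. Put $\theta_i=1-1/r_i$ and $\theta_i^+=\max\{\theta_i,0\}$. The first-order condition of contestant $i$ at share $\sigma$ reads $t=T_i(\sigma)$, where
\[
T_i(\sigma)=\ln\!\big(a_i\,r_i^{r_i}(1-\sigma)^{r_i}\sigma^{r_i-1}\big).
\]
This function is strictly decreasing on $(\theta_i^+,1)$ and tends to $-\infty$ at $1$. The \emph{share function} $k_i(t)$ is the solution of $T_i(\sigma)=t$ in that interval, or $\theta_i^+$ if there is none. For $i\in\I^2$, define the \emph{exit} and \emph{entry thresholds}
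\[
h_i=T_i(\theta_i)=\ln\big(a_i\theta_i^{\,r_i-1}\big),\qquad \ell_i=h_i-\ln r_i .
\]
These are $\ln\overline A_i$ and $\ln\underline A_i$ in the notation of \citet{he}. Note that our convention gives $k_i(t)=\theta_i$ for $t\ge h_i$.

\begin{lemma}\label{lem:share}
Each $k_i$ is non-increasing, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $k_i$ is $1$-Lipschitz if $i\in\I^1$, and $\frac1{r_i-1}$-Lipschitz if $i\in\I^2$.
\item If $r_i\in(1,2]$, $t\le t'\le h_i$ and $k_i(t')\le5/8$, then $k_i(t)-k_i(t')\ge\frac18\min\{1,t'-t\}$.
\end{enumerate}
\end{lemma}

The slope bound in (a) diverges as $r_i\downarrow1$, which is what limits the earlier FPTAS. In our algorithms it affects only the number of digits kept. The running time depends on the \emph{lower} bound in (b), which is uniform.

\subsection{PNE Characterization}

Call $S\subseteq\I^2$ \emph{stable at $t$} if $t\le h_i$ for all $i\in S$ and $t\ge\ell_j$ for all $j\in\I^2\setminus S$. Define
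\[
F_S(t)=\sum_{i\in\I^1\cup S}k_i(t),\qquad \Lambda=2B+\lceil\log_2n\rceil+4 .
\]

\begin{fact}[\citealp{ch,he}]\label{fact:pne}
The PNEs correspond exactly to the pairs $(t,S)$ such that $S$ is stable at $t$ and $F_S(t)=1$. In the PNE given by $(t,S)$, contestant $i$ produces $k_i(t)e^t$ if $i\in\I^1\cup S$, and nothing otherwise.
\end{fact}

\begin{lemma}\label{lem:range}
All thresholds, and the log-aggregate of every PNE, lie in $[-\Lambda+2,\Lambda-2]$.
\end{lemma}

\subsection{Quadratic Stability}

Our relaxation keeps stability and market clearing exact, but allows them to hold at two slightly different aggregates.

\begin{proposition}\label{prop:quad}
Suppose that $S$ is stable at $t$, that $F_S(\tau)=1$, and that $|\tau-t|\le\delta\le\rl$. Let each $i\in\I^1\cup S$ produce $k_i(\tau)e^t$, and let the others produce nothing. This profile is a $(\delta/\rl)^2$-PNE.
\end{proposition}

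Intuitively, each active contestant best responds to a prize that is wrong by a factor of at most $e^{\delta/\rl}$. Since she does not want to exit, her loss is of second order.

\section{Efficiently Solvable Regimes}\label{sec:eff}

\subsection{Searching a Window of Aggregates}

Both of our algorithms call one subroutine, which tests a whole range of aggregates at once.

\begin{definition}
A \emph{window} is a triple $(\alpha,\beta,\delta)$ with $\alpha\le\beta$ and $0\le\delta\le\rl$. Its \emph{forced} and \emph{permitted} contestants are
\[
M=\{i\in\I^2:\ell_i>\alpha\},\qquad P=\{i\in\I^2:h_i\ge\beta\}.
\]
A \emph{witness} is a set $S$ with $M\subseteq S\subseteq P$ and $F_S(\beta+\delta)\le1\le F_S(\alpha-\delta)$.
\end{definition}

A witness $S$ is stable throughout $[\alpha,\beta]$. By continuity, $F_S(\tau)=1$ for some $\tau\in[\alpha-\delta,\beta+\delta]$. Taking $t$ to be the point of $[\alpha,\beta]$ nearest to $\tau$, Proposition~\ref{prop:quad} gives a $(\delta/\rl)^2$-PNE. For $\delta=0$ this is an exact PNE.

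\begin{lemma}[Window Lemma]\label{lem:window}
One can find a witness for a window, or determine that there is none, in $O(nK)$ real operations, where (with $1/0=\infty$)
\[
K=\min\Big\{2^m,\ 2+\frac{8}{\max\{1,|M|\}\cdot\min\{1,\beta-\alpha+\delta\}}\Big\}.
\]
\end{lemma}

The subroutine maintains the attainable total shares in $[0,1]$ as a list of disjoint intervals. By Lemma~\ref{lem:share}(b), all but two of these intervals are long, so the list is short. The proof is in Appendix~\ref{app:window}.

\subsection{High Precision for Separated Thresholds}

Define the \emph{separation} of a contest as
\[
\gamma=\min\big(\{1\}\cup\{|h_i-\ell_j|: i,j\in\I^2,\ i\ne j\}\big).
\]

\begin{theorem}\label{thm:sep}
Assume $r_i\ge\rl$ for all $i$. The existence of a PNE can be decided in $O(n^3\min\{2^m,1/\gamma\})$ real operations. The contest can be solved to accuracy $\eps$ in $\Ot(n^3\min\{2^m,1/\gamma\})$ bit operations.
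\end{theorem}

\begin{proof}
Search the $O(n^2)$ windows $(\alpha,\beta,0)$ in which $\alpha$ is $-\Lambda$ or some $\ell_j$, and $\beta\ge\alpha$ is $\Lambda$ or some $h_i$, omitting the pairs with $i=j$. Each has $\beta-\alpha\ge\gamma$, so Lemma~\ref{lem:window} gives the stated cost. Any witness yields a PNE. Conversely, if $(t,S)$ is a PNE, then $t$ lies between
\[
\alpha=\max(\{-\Lambda\}\cup\{\ell_j:j\in\I^2\setminus S\})\quad\text{and}\quad\beta=\min(\{\Lambda\}\cup\{h_i:i\in S\}),
\]
and $S$ is a witness for this window. The claim on bit operations is proved in Appendix~\ref{app:bits}.
\end{proof}

For $m=O(\log n)$ this recovers the efficient regime of \citet{he}. It also shows that a large $m$ alone does not make a contest hard. Some contestant's exit threshold must in addition nearly coincide with another's entry threshold.

\section{The Intractable Regime: Matching Bounds for Approximation}

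\subsection{Hardness of Beating $1/\sqrt\eps$}

SETH asserts that for every $\kappa>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\kappa)N})$. We use the following consequence.

\begin{fact}[\citealp{abhs}]\label{fact:seth}
Assuming SETH, for every $\kappa>0$ there is $\mu>0$ such that Subset Sum with $N$ positive integers and target $Z$ cannot be solved in time $O(Z^{1-\kappa}2^{\mu N})$.
\end{fact}

\begin{theorem}\label{thm:lower}
Assuming SETH, there is no $\kappa>0$ for which contests can be solved to accuracy $\eps$ in time $2^{o(n)}\,\mathrm{poly}(B)\,\eps^{-1/2+\kappa}$. This holds even if $r_i\in(1,2]$ and $a_i\in[1,6]$ for all $i$.
\end{theorem}

The reduction of \citet{he} uses a contestant whose elasticity grows with the instance, and it measures its gap by the error in market clearing. We need bounded parameters and a sharp gap in \emph{regret}. The next lemma, proved in Appendix~\ref{app:lower}, supplies both.

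\begin{lemma}[Regret Gap]\label{lem:gap}
Given a Subset Sum instance with $N$ integers and target $Z$, one can construct in polynomial time an accuracy $\eps$ with $1/\eps=O(N^9Z^2)$ and a contest with $n=2N+2$, $B=O(\log(2NZ))$, $r_i\in(1,2]$ and $a_i\in[1,6]$, with the following properties. If the instance has a solution, the contest has a PNE. Otherwise it has no $\eps$-PNE.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\kappa<1/2$. On the contest of Lemma~\ref{lem:gap}, the algorithm outputs a profile exactly when the Subset Sum instance has a solution. It takes time $2^{o(N)}Z^{1-2\kappa}\,\mathrm{polylog}(Z)$, contradicting Fact~\ref{fact:seth}.
\end{proof}

\subsection{An FPTAS with Running Time $\Ot(n/\sqrt\eps)$}

We now come to the main theorem.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that solves every contest with $r_i\ge\rl$ for all $i$ to accuracy $\eps$ in $\Ot(n/\sqrt\eps)$ bit operations.
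\end{theorem}

\begin{algorithm}[H]
\caption{FPTAS by window search}\label{alg:main}
Let $\delta$ be the largest power of $1/2$ with $\delta\le\rl\sqrt\eps/2$, and let $Q=2+8/\delta$\;
Let $\alpha_1>\dots>\alpha_{\bar q}=-\Lambda$ be the distinct values in $\{\ell_j:j\in\I^2\}\cup\{-\Lambda\}$, and let $\alpha_0=\Lambda$\;
\For{$q=1,\dots,\min\{\bar q,Q\}$}{
 \For{each integer $p\ge0$ with $\alpha_q+p\delta<\alpha_{q-1}$}{
  Search the window $(\alpha_q,\ \alpha_q+p\delta,\ \delta)$ using Lemma~\ref{lem:window}\;
  \lIf{it has a witness}{\Return the profile of Proposition~\ref{prop:quad}}
 }
}
\Return ``no PNE''\;
\end{algorithm}

\medskip
Two features of Algorithm~\ref{alg:main} account for its speed. Every window reaches down to an entry threshold instead of covering a single grid cell, because wider windows are cheaper to search. Also, only the $Q$ highest entry thresholds are examined. Beyond that point the forced contestants are numerous enough to clear the market by themselves.

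\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any returned profile is an $(\eps/4)$-PNE by Proposition~\ref{prop:quad}. Let $M_q=\{i\in\I^2:\ell_i>\alpha_q\}$, and note that $|M_q|\ge q-1$.

\emph{Completeness.} Let $(t,S)$ be a PNE. By Lemma~\ref{lem:range}, $t\in[\alpha_q,\alpha_{q-1})$ for some $q$.

Suppose that $q\le Q$. Put $p=\lfloor(t-\alpha_q)/\delta\rfloor$ and $\beta=\alpha_q+p\delta$. Members of $M_q$ have $\ell_i\ge\alpha_{q-1}>t$, so they lie in $S$. Members of $S$ have $h_i\ge t\ge\beta$. Since $\alpha_q-\delta\le t\le\beta+\delta$ and $F_S(t)=1$, the set $S$ is a witness for window $(q,p)$.

Suppose instead that $q>Q$, so that $t<\alpha_Q$. Then $M_Q\subseteq S$, and hence
\[
F_{M_Q}(\alpha_Q+\delta)\le F_{M_Q}(\alpha_Q)\le F_S(t)=1 .
\]
Every $i\in M_Q$ has $h_i>\ell_i>\alpha_Q$. All but at most one of them have $k_i(\alpha_Q)\le1/2$, and therefore $r_i\le2$. For each of these, Lemma~\ref{lem:share}(b) gives $k_i(\alpha_Q-\delta)\ge\delta/8$. Thus $F_{M_Q}(\alpha_Q-\delta)\ge(Q-2)\delta/8=1$, and $M_Q$ is a witness for window $(Q,0)$.

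In both cases a profile is returned, so the answer ``no PNE'' is always correct.

\emph{Running time.} There are at most $Q+2\Lambda/\delta$ windows. Since $\max\{1,|M_q|\}\ge q/2$, window $(q,p)$ has
\[
K\le 2+\frac{16}{q\min\{1,(p+1)\delta\}}\le 18+\frac{16}{q(p+1)\delta}.
\]
Including the initial sort, the number of real operations in the search is therefore
\[
O\Big(\frac{n\Lambda}{\delta}+\frac n\delta\sum_{1\le q\le Q}\ \sum_{0\le p\le2\Lambda/\delta}\frac1{q(p+1)}\Big)
=O\Big(\frac n{\sqrt\eps}\Big(\Lambda+\log^2\frac\Lambda\eps\Big)\Big).
\]
Appendix~\ref{app:bits} completes the proof. It shows that numbers of $O(B+\log(n/\eps))$ bits suffice, and that a witness can be turned into a rational $\eps$-PNE in $\Ot(n)$ bit operations.
\end{proof}

\section{Discussion}

For contests whose elasticities are bounded below by a positive constant, our results refine the picture of \citet{he} in two ways.
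\begin{itemize}[leftmargin=10pt]
\item \textbf{The Cost of Precision:} An FPTAS exists even when elasticities approach $1$. It is nearly linear in the number of contestants, and under SETH the best possible exponent of $1/\eps$ is exactly $1/2$.
\item \textbf{The Source of Hardness:} High precision can be expensive only if there are many medium elasticities and, in addition, two participation thresholds nearly coincide.
\end{itemize}
Theorem~\ref{thm:lower} does not exclude an additive bound such as $\Ot(n+1/\sqrt\eps)$, which we leave open. Subset Sum has a weak approximation scheme with an additive, near-linear running time \citep{clmz}. That scheme may overshoot its target, however, and in Proposition~\ref{prop:quad} a contestant at her exit threshold cannot lower her share to absorb the excess.

\begin{thebibliography}{99}
\bibitem[Abboud et~al.(2022)]{abhs} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Transactions on Algorithms}, 18(1), 2022.
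\bibitem[Bichler et~al.(2026)]{bgs} M.~Bichler, A.~Ghosh, and R.~Sahitaj. Computing equilibria in discrete Tullock contests. arXiv:2612.35232, 2026.
\bibitem[Chen et~al.(2025)]{clmz} L.~Chen, J.~Lian, Y.~Mao, and G.~Zhang. Approximating Partition in deterministic near-linear time. arXiv:2501.12848, 2025.
\bibitem[Cornes and Hartley(2005)]{ch} R.~Cornes and R.~Hartley. Asymmetric contests with general technologies. \emph{Economic Theory}, 26(4):923--946, 2005.
\bibitem[Diao et~al.(2017)]{dld} R.~Diao, Y.-F.~Liu, and Y.-H.~Dai. A new fully polynomial time approximation scheme for the interval subset sum problem. arXiv:1704.06928, 2017.
\bibitem[Elkind et~al.(2024)]{egg} E.~Elkind, A.~Ghosh, and P.~W.~Goldberg. Continuous-time best-response and related dynamics in Tullock contests with convex costs. In \emph{WINE}, 2024.
\bibitem[Ghosh and Goldberg(2023)]{gg} A.~Ghosh and P.~W.~Goldberg. Best-response dynamics in lottery contests. In \emph{ACM EC}, 2023.
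\bibitem[He et~al.(2024)]{he} Y.~He, F.~Yao, Y.~Yu, X.~Qiu, M.~Li, and H.~Xu. The complexity of Tullock contests. arXiv:2412.06444, 2024.
\bibitem[Kothari et~al.(2005)]{ksz} A.~Kothari, S.~Suri, and Y.~Zhou. Interval subset sum and uniform-price auction clearing. In \emph{COCOON}, 2005.
\bibitem[Szidarovszky and Okuguchi(1997)]{so} F.~Szidarovszky and K.~Okuguchi. On the existence and uniqueness of pure Nash equilibrium in rent-seeking games. \emph{Games and Economic Behavior}, 18(1):135--140, 1997.
\bibitem[Tullock(1980)]{tullock} G.~Tullock. Efficient rent seeking. In \emph{Toward a Theory of the Rent-Seeking Society}. Texas A\&M University Press, 1980.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\noindent\textbf{Organization of the Appendix.} Appendix~\ref{app:struct} proves the statements of Section~\ref{sec:warm}. Appendix~\ref{app:window} proves the Window Lemma, and Appendix~\ref{app:lower} gives the reduction from Subset Sum. Appendix~\ref{app:bits} treats finite precision.

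\section{Structural Properties}\label{app:struct}

We drop the index $i$ when a single contestant is under discussion.

\subsection{Proof of Lemma~\ref{lem:share}}

We have
\[
-T'(\sigma)=\frac r{1-\sigma}-\frac{r-1}\sigma .
\]
For $r\le1$ this is at least $r+(1-r)=1$. For $r>1$ and $\sigma\ge\theta$ it is at least $r^2-r\ge r-1$. This gives monotonicity and (a).

For $r\in(1,2]$ we have $|T'|\le8$ on $[\theta,3/4]$. With $w=\frac18\min\{1,t'-t\}$, it follows that $T(k(t')+w)\ge t'-8w\ge t$. Hence $k(t)\ge k(t')+w$, which is (b). \qed

\subsection{The Regret of a Single Contestant}\label{app:single}

Suppose the opponents produce $Y>0$ in total. Winning with probability $s\in[0,1)$ then requires effort $c(s)$ and pays $\pi(s)$, where
\[
c(s)=\Big(\frac{Ys}{a(1-s)}\Big)^{1/r},\qquad \pi(s)=s-c(s).
\]
For $s\in(0,1)$, differentiation gives
\begin{equation}\label{eq:mc}
c'(s)=\frac{c(s)}{rs(1-s)},\qquad r\ln c'(s)=\ln\frac Y{1-s}-T(s),
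\end{equation}
and
\begin{equation}\label{eq:growth}
(\ln c')'(s)=\frac{2s-\theta}{s(1-s)}\ge1\quad\text{for } s>\theta^+ .
\end{equation}
For $r>1$, put $b=c(\theta)/\theta$. Direct calculation shows that
\begin{equation}\label{eq:avg}
\frac{d}{ds}\ln\frac{c(s)}s=\frac{s-\theta}{s(1-s)},\qquad b=c'(\theta)=(Ye^{-\ell})^{1/r}.
\end{equation}
Thus $b$ is the minimum average cost, and
\begin{equation}\label{eq:lin}
\pi(s)\le s(1-b)\quad\text{for all } s,\text{ with equality at } s=\theta .
\end{equation}

The parameter $\zeta$ in the next lemma is needed only in Appendix~\ref{app:bits}.

\begin{lemma}\label{lem:regret}
Let $0\le\zeta\le\delta\le\rl$ and $|\tau-t|\le\delta$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\sigma=k(\tau)$, and $t\le h+\zeta$ in case $r>1$; or
\item $r>1$, $\sigma=0$ and $t\ge\ell-\zeta$.
\end{enumerate}
Then, for $Y=(1-\sigma)e^t$, we have $\sup_s\pi(s)-\pi(\sigma)\le(\delta/\rl)^2+2\zeta$ and $c(\sigma)\le3r(1-\sigma)$.
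\end{lemma}

\begin{proof}
In case (ii), \eqref{eq:avg} gives $b\ge e^{-\zeta}$. So $\pi(s)\le\zeta$ by \eqref{eq:lin}, while $\pi(0)=c(0)=0$.

Consider case (i) with $\sigma>0$. Either $T(\sigma)=\tau$, or else $r>1$ and $T(\sigma)=h<\tau$. In the second situation $-\delta\le t-h\le\zeta$. So in both, $\lambda=(t-T(\sigma))/r$ satisfies $|\lambda|\le\delta/\rl\le1$. By \eqref{eq:mc}, $c'(\sigma)=e^\lambda$ and $c(\sigma)=r\sigma(1-\sigma)e^\lambda\le3r(1-\sigma)$.

By \eqref{eq:growth}, $c'(s)\ge e^{\lambda+s-\sigma}$ for $s\ge\sigma$, and the reverse inequality holds for $\theta^+<s\le\sigma$. Hence for every $s\ge\theta^+$,
\begin{equation}\label{eq:quad}
\pi(s)-\pi(\sigma)\le\int_0^{s-\sigma}(1-e^{\lambda+w})\,dw\le e^\lambda-1-\lambda\le\lambda^2 .
\end{equation}
The middle inequality holds because the integral is largest when its upper limit is $-\lambda$.

If $r>1$ we must also consider $s<\theta$. There \eqref{eq:lin} gives $\pi(s)\le\max\{0,\pi(\theta)\}$. The value $\pi(\theta)$ is covered by \eqref{eq:quad}. Moreover $c(\sigma)^r=\sigma e^t/a\le\sigma\theta^{r-1}e^\zeta\le\sigma^re^\zeta$, so $\pi(\sigma)\ge1-e^\zeta\ge-2\zeta$.

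Finally, case (i) with $\sigma=0$ occurs only if $r=1$ and $\tau\ge\ln a$. Then $c'(0)=e^t/a\ge e^{-\delta}$, so $c'(s)\ge e^{-\delta+s}$ and \eqref{eq:quad} holds with $\lambda=-\delta$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:quad}, Fact~\ref{fact:pne} and Lemma~\ref{lem:range}}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Since $F_S(\tau)=1$, the aggregate is $e^t$, and a contestant with share $\sigma$ faces $Y=(1-\sigma)e^t>0$. Apply Lemma~\ref{lem:regret} with $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:pne}]
Sufficiency is Proposition~\ref{prop:quad} with $\delta=0$. For necessity, note that the zero profile is not a PNE and that a sole active contestant would lower her effort. So at least two contestants are active, and everyone faces $Y>0$.

An active contestant has $c'(\sigma)=1$, so $T(\sigma)=t$ by \eqref{eq:mc}. Her payoff $\sigma-r\sigma(1-\sigma)$ is non-negative, so $\sigma\ge\theta$. Thus $\sigma=k(t)$, and $t\le h$ if $r>1$.

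An inactive contestant cannot have $r<1$, since then $c'(0)=0$. If $r=1$ she has $c'(0)=e^t/a\ge1$, so $k(t)=0$. If $r>1$ she has $b\ge1$ by \eqref{eq:lin}, that is, $t\ge\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
For $r>1$ we have $\theta^{r-1}\in[1/e,1]$. So both thresholds lie in $[\ln a-\ln r-1,\ln a]\subseteq[-2B-1,B]$. At a PNE all efforts are at most $1$, so $A\le n2^B$. Some active contestant has $\sigma\le1/2$, and hence $r\le2$. For her, $A=e^{T(\sigma)}\ge e^{T(1/2)}=ar^r2^{1-2r}\ge2^{-B-4}$.
\end{proof}

\section{Proof of the Window Lemma}\label{app:window}

Put $w_i=k_i(\beta+\delta)$ and $v_i=k_i(\alpha-\delta)$, and let
\[
J(S)=[F_S(\beta+\delta),\,F_S(\alpha-\delta)]=\sum_{i\in\I^1\cup S}[w_i,v_i].
\]
A set $S$ with $M\subseteq S\subseteq P$ is a witness if and only if $1\in J(S)$.

Call $i\in P$ \emph{heavy} if $w_i>1/2$, and \emph{light} otherwise. A witness has at most one heavy member. We therefore reject at once if $M\not\subseteq P$ or if $M$ has two heavy members. A light contestant has $\theta_i\le w_i\le1/2$, so her elasticity is medium. Lemma~\ref{lem:share}(b), applied at $\alpha-\delta$ and $\min\{\beta+\delta,h_i\}\ge\beta$, gives
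\begin{equation}\label{eq:spread}
v_i-w_i\ge\eta:=\tfrac18\min\{1,\beta-\alpha+\delta\}\qquad\text{for every light } i .
\end{equation}

\paragraph{The dynamic program.}
Number the light members of $P\setminus M$ as $1,\dots,d$, where $d\le m$. Compute
\[
X_0=J(M)\cap[0,1],\qquad X_j=\big(X_{j-1}\cup(X_{j-1}+[w_j,v_j])\big)\cap[0,1].
\]
All summands are non-negative, so discarding values above $1$ early loses nothing. Hence
\[
X_j=[0,1]\cap\bigcup_{S'\subseteq\{1,\dots,j\}}J(M\cup S').
\]
A witness exists if and only if $1\in X_d$, or $X_d$ meets $[1-v_i,1-w_i]$ for some heavy $i\in P\setminus M$.

To recover a witness, start from such a point $z\in X_d$ and go through $j=d,\dots,1$. If $z\in X_{j-1}$, omit $j$. Otherwise include $j$, and replace $z$ by the least point of $X_{j-1}\cap[z-v_j,z-w_j]$. Finally add $M$, and the heavy contestant if one was used.

\paragraph{Complexity analysis.}
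Each $X_j$ has at most $2^m$ connected components. If $S'\neq\emptyset$, then $M\cup S'$ has at least $\max\{1,|M|\}$ light members. By \eqref{eq:spread}, $J(M\cup S')$ then has length at least $\max\{1,|M|\}\,\eta$. A component of $X_j$ that does not contain $1$ is a union of whole intervals $J(M\cup S')$. Unless it equals $J(M)$, it has at least that length too. Hence $X_j$ has at most $K$ components.

Store each $X_j$ as a sorted list of its components. Each step of the recursion merges two sorted lists. Each test of a heavy contestant, and each step of the recovery, scans one list. There are $O(n)$ such steps, and each costs $O(K)$. \qed

\section{Computational Hardness: Proof of Lemma~\ref{lem:gap}}\label{app:lower}

\subsection{Construction}

Let the given integers be $z_1,\dots,z_N$. We may assume that none exceeds $Z$. Put $D=2NZ$ and $U=ND+Z$. Let $g_i=D+z_i$ for $i\le N$ and $g_i=D$ for $N<i\le2N$. Any $N+1$ of the $g_i$ sum to more than $U$, and any $N-1$ of them sum to less than $ND$. So some subset of the $g_i$ sums to $U$ if and only if the original instance has a solution, and such a subset has $N$ elements.

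Let $c_0>0$ be a sufficiently small absolute constant, and let $\eps$ be the largest power of $1/2$ not exceeding $c_0/(N^5U^2)$. As $U\le3N^2Z$, we have $1/\eps=O(N^9Z^2)$. The contest has three kinds of contestants.
\begin{itemize}[leftmargin=10pt]
\item A \emph{leader} has $r=2$ and $a=16/3$. Her thresholds are $\ell=\ln\frac43$ and $h=\ln\frac83$, and $k(0)=3/4$.
\item A \emph{blocker} has $r=2$ and $a=4$. Her thresholds are $\ell=0$ and $h=\ln2$.
\item For $i\le2N$, \emph{item} $i$ has $\theta_i=g_i/(4U)\in[\frac1{8N},\frac14]$, that is, $r_i=1/(1-\theta_i)$. Her efficiency $a_i$ is a rational number chosen so that $h_i\in[\eps,\eps+\eps^2]$.
\end{itemize}
For items, $a_i=e^{h_i}\theta_i^{1-r_i}\in[1,3]$, and a suitable value with $O(\log(1/\eps))$ bits can be computed in polynomial time. Since $r_i-1\ge\theta_i$, every item's share function is $8N$-Lipschitz.

\subsection{A Solution Gives a PNE}

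Let $S$ consist of the leader and $N$ items with $\sum\theta_i=1/4$. Every item has $\ell_i=h_i+\ln(1-\theta_i)\le2\eps-\theta_i<0$. So $S$ is stable on $[0,\eps]$. We have $F_S(0)\ge\frac34+\frac14=1$. The leader has $k(\eps)\le\frac34-\frac\eps8$, because $|T'|\le8$ on $[\frac12,\frac34]$. Each item has $k_i(\eps)\le\theta_i+8N\eps^2$. Therefore
\[
F_S(\eps)\le1-\eps/8+8N^2\eps^2\le1 .
\]
By continuity and Fact~\ref{fact:pne}, a PNE exists.

\subsection{An $\eps$-PNE Gives a Solution}

Fix an $\eps$-PNE and put $\omega=\sqrt{N\eps}$. In this subsection, $O(\cdot)$ bounds absolute values, with absolute constants that do not depend on $c_0$.

\paragraph{Step 1: No share is close to $1$.}
The zero profile is not an $\eps$-PNE, so $A=e^t>0$. The leader or the blocker has share, and hence payoff, at most $1/2$. By producing $3A$ she would earn at least $3/4-\sqrt{3A/4}$. It follows that $A\ge1/20$.

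A contestant with share $\sigma\ge1/2$ therefore exerts effort $(\sigma A/a)^{1/r}\ge1/240$. Halving her effort keeps at least a quarter of her production, so it raises her losing probability to at most $4(1-\sigma)$. Thus $\frac1{480}-3(1-\sigma)\le\eps$. We conclude that every contestant has $1-\sigma\ge1/2000$.

\paragraph{Step 2: Each contestant is nearly inactive or nearly on her share function.}
Fix a contestant with share $\sigma$, and use the notation of Appendix~\ref{app:single} with $Y=(1-\sigma)e^t$. If $0<\sigma<\theta$, integrating \eqref{eq:avg} gives $c(\sigma)/\sigma\ge b\,(1+(\theta-\sigma)^2)$. Comparing with the deviations to $0$ and to $\theta$, we get
\begin{equation}\label{eq:valley}
\eps\ \ge\ \max\{0,\theta(1-b)\}-\sigma(1-b)+b\sigma(\theta-\sigma)^2\ \ge\ \tfrac12\sigma(\theta-\sigma)^2 .
\end{equation}
For the last inequality, note that the first two terms together are non-negative, and are at least $(\theta-\sigma)/2$ if $b<1/2$. Call the contestant \emph{out} if $\sigma\le\theta/2$, and \emph{in} otherwise.

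If she is out, \eqref{eq:valley} gives $\sigma\le8\eps/\theta^2=O(N^2\eps)$. If she is moreover the leader or the blocker, then $\theta=1/2$ and $\theta(1-b)=\pi(\theta)\le\sigma+\eps=O(\eps)$. In that case
\begin{equation}\label{eq:out}
t\ge\ln Y=\ell+2\ln b\ge\ell-O(\eps).
\end{equation}

If she is in, then $-\eps\le\pi(\sigma)\le\sigma(1-b)$ gives $b\le1+2\eps/\theta$. Let $s^*$ maximize $\pi$ on $[\theta,1)$. Then $c'(s^*)=\max\{1,b\}$, and $s^*=\theta$ if $b\ge1$. By \eqref{eq:growth}, every $s\in[\theta,1)$ satisfies
\[
\pi(s^*)-\pi(s)\ge e^{s-s^*}-1-(s-s^*)\ge\tfrac13(s-s^*)^2 .
\]
If $\sigma\ge\theta$, this gives $|\sigma-s^*|\le\sqrt{3\eps}$. If $\sigma<\theta$, then $\theta-\sigma\le2\sqrt{\eps/\theta}$ by \eqref{eq:valley}. In that case also $s^*-\theta\le\sqrt{3\eps}$, because either $s^*=\theta$, or $b<1$ and $\pi(\sigma)\le\pi(\theta)$ by \eqref{eq:lin}. Using \eqref{eq:mc} and Step 1, every contestant who is in therefore satisfies
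\begin{equation}\label{eq:in}
\sigma=s^*+O(\omega),\qquad T(s^*)=t+\ln\frac{1-\sigma}{1-s^*}-r\ln c'(s^*)=t+O(\omega).
\end{equation}

\paragraph{Step 3: The log-aggregate is close to $0$.}
Suppose that the leader and the blocker were both in. Each has $s^*\ge1/2$, and their shares sum to at most $1$. So each would have $s^*=1/2+O(\omega)$, and then $h=t+O(\omega)$ by \eqref{eq:in}. This is impossible, because their exit thresholds differ by $\ln\frac43$.

The contestants who are out hold a total share of $O(N^3\eps)$, which is less than $1/2000$. By Step 1, at least two contestants are in, so some item $i$ is in. Since $T_i(s^*)\le h_i\le2\eps$, \eqref{eq:in} gives $t\le O(\omega)$. By \eqref{eq:out}, the leader cannot be out. Hence the blocker is out, and \eqref{eq:out} gives $t\ge-O(\eps)$. Thus $|t|=O(\omega)$.

\paragraph{Step 4: Reading off the subset.}
Every contestant who is in has $s^*=k(T(s^*))$ with $T(s^*)=O(\omega)$. By Lemma~\ref{lem:share}(a) and \eqref{eq:in}, the leader's share is $3/4+O(\omega)$. Likewise, each item that is in has share $k_i(h_i)+O(N\omega)=\theta_i+O(N\omega)$. All shares sum to $1$, so
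\[
\sum_{\text{items $i$ that are in}}\theta_i=\frac14+O(N^2\omega)=\frac14+O\Big(\frac{\sqrt{c_0}}U\Big).
\]
Multiplying by $4U$ shows that the corresponding integers $g_i$ sum to $U+O(\sqrt{c_0})$. For small $c_0$ they sum to exactly $U$. \qed

\section{Implementation in Finite Precision}\label{app:bits}

Let $\delta$ be as in Algorithm~\ref{alg:main}, and let $\rho=\max\{1,\max_ir_i\}$. Let $\zeta$ be the largest power of $1/2$ with $\zeta\le\delta/2$ and $6\rho\sqrt\zeta\le\eps/2$, and put $\xi=\zeta/(2n)$. Then $\log(1/\xi)=O(B+\log(n/\eps))$.

\subsection{Rounding a Profile}

\begin{lemma}\label{lem:round}
Suppose that $|\tau-t|\le\delta$ and $|F_S(\tau)-1|\le\zeta$. Suppose also that $t\le h_i+\zeta$ for $i\in S$ and $t\ge\ell_j-\zeta$ for $j\in\I^2\setminus S$. Put $\sigma_i=k_i(\tau)$ for $i\in\I^1\cup S$, and $\sigma_i=0$ otherwise. Then every profile with $(\sigma_i-\zeta/n)e^t\le y_i\le\sigma_ie^t$ for all $i$ is an $\eps$-PNE.
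\end{lemma}

\begin{proof}
Fix $i$, and define $c$ and $\pi$ with $Y=(1-\sigma_i)e^t$. The actual aggregate lies between $(1-2\zeta)e^t$ and $(1+\zeta)e^t$. So $i$ wins with probability at least $\sigma_i-2\zeta$. Her effort is at most $c(\sigma_i)$, so her payoff is at least $\pi(\sigma_i)-2\zeta$.

If $1-\sigma_i<\sqrt\zeta$, the cost bound in Lemma~\ref{lem:regret} shows that this payoff is at least $1-6\rho\sqrt\zeta$. Her regret is then at most $\eps/2$.

Otherwise her opponents actually produce at least $Y-2\zeta e^t\ge(1-2\sqrt\zeta)Y$. Compared with facing $Y$, this raises the winning probability of any effort by at most $2\sqrt\zeta$. By Lemma~\ref{lem:regret}, her regret is at most $(\delta/\rl)^2+4\zeta+2\sqrt\zeta\le\eps/4+\eps/2$.
\end{proof}

\subsection{Rounding the Search}

Thresholds and values of $k_i$ can be approximated to within a constant fraction of $\xi$ in $\Ot(1)$ bit operations. For $k_i(t)$, bisect on $\sigma$ while evaluating $T_i(\sigma)$ approximately. Either the comparison with $t$ is conclusive, or $\sigma$ is already accurate enough, because $k_i$ is $2^B$-Lipschitz by Lemma~\ref{lem:share}(a).

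We run both algorithms with three changes.
\begin{enumerate}
\item Round each $\ell_i$ and $w_i$ down, keeping $w_i\ge0$, and round each $h_i$ and $v_i$ up. Each number moves by at most $\xi$, to a common dyadic grid of spacing $\Theta(\xi)$. The windows, the sets $M$ and $P$, and the intervals $J(S)$ are formed from the rounded values. The dynamic program then uses exact arithmetic on numbers of $O(B+\log(n/\eps))$ bits.
\item Call $i\in P$ heavy if $r_i>2$ or her rounded $w_i$ exceeds $1/2$. Either condition implies that the true $w_i$ exceeds $1/2$.
\item In Theorem~\ref{thm:sep}, use windows $(\alpha,\beta,\delta)$ in place of $(\alpha,\beta,0)$.
\end{enumerate}

\paragraph{Completeness.}
A set that is stable at $t$ remains stable for the rounded thresholds. A rounded entry threshold above $\alpha_Q$ still implies that the true $h_i$ exceeds $\alpha_Q$. So the proofs of Theorems~\ref{thm:sep} and~\ref{thm:main} still produce, from any PNE, a searched window and a set $M\subseteq S\subseteq P$ whose true interval $J(S)$ contains $1$. This set has at most one heavy member, and rounding only enlarges $J(S)$. The search therefore succeeds.

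\paragraph{Running time.}
A light contestant has $r_i\le2$, true $w_i\le5/8$ and true $h_i\ge\beta-\xi$. So \eqref{eq:spread} holds with $\delta/2$ in place of $\delta$, which at most doubles the bound on $K$.

For Theorem~\ref{thm:sep} it remains to check that $\beta-\alpha+\delta/2\ge\gamma$. Windows with an endpoint $\pm\Lambda$ have width at least $1$. For a window formed from $\ell_j$ and $h_i$, either the true thresholds satisfy $h_i\ge\ell_j$, and then $\beta-\alpha\ge\gamma$, or else $\gamma\le\ell_j-h_i\le2\xi\le\delta/2$.

\paragraph{Soundness and output.}
A set $S$ found by the rounded search satisfies $F_S(\beta+\delta)\le1+\zeta/2$ and $F_S(\alpha-\delta)\ge1-\zeta/2$. The function $F_S$ is monotone and $n2^B$-Lipschitz. So bisection finds $\tau\in[\alpha-\delta,\beta+\delta]$ with $|F_S(\tau)-1|\le\zeta$ in $\Ot(n)$ bit operations. Let $t$ be the point of $[\alpha,\beta]$ nearest to $\tau$. The hypotheses of Lemma~\ref{lem:round} then hold.

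Round each $\sigma_i$ down by at most $\xi$, to a non-negative grid value $\tilde\sigma_i$. Output $(\tilde\sigma_ie^t/a_i)^{1/r_i}$ as the effort of $i$, rounded down with relative error at most $\xi/\rho$. Her production then lies in $[(\sigma_i-2\xi)e^t,\sigma_ie^t]$, so the output is an $\eps$-PNE by Lemma~\ref{lem:round}. Since $r_i\ge\rl$ and $|t|\le\Lambda$, each effort needs only $O(B+\log(n/\eps))$ bits. This completes the proofs of Theorems~\ref{thm:sep} and~\ref{thm:main}. \qed

\end{document}
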